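# Tight Bounds for Action Poisoning Attacks on Online Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An action poisoning attacker overrides the actions of learning agents in order to teach them a target policy. Liu and Lai gave such an attack for Markov games in which one joint action hurts every agent and the resulting gaps decay geometrically along the episode. We determine how far this result can be improved. For $m$ agents with regret $\mathcal R$, horizon $H=\Omega(\log m)$ and minimum gap $\Delta$, we show that without the decay assumption the optimal worst-case loss and cost are both $\Theta(m^2H^2\mathcal R/\Delta^2)$. With it, they are $\Theta(m^2\mathcal R/\Delta)$. The lower bounds hold against all efficient action poisoning attacks, including adaptive and history-dependent ones. We also give a necessary and sufficient condition for attacks of loss and cost $O(\mathcal R)$ when the target reaches every state.

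## 1 Introduction

In multi-agent reinforcement learning (MARL), a compromised actuator or communication channel may let an attacker change the agents' actions without touching their rewards. Such an attacker can discourage an action only by substituting a worse one. Against a single agent with regret $\mathcal R$, this is enough to force a target policy at loss and cost $\mathcal R/\Delta$, where $\Delta$ is the smallest gap between a target action and the worst action [2].

With several agents, a punishment aimed at one of them also reaches the others. Liu and Lai [1] introduced the $d$-portion attack for this setting. Their Theorem 4 bounds its loss by $2m^2\mathcal R/\Delta$ and its cost by $2m^3\mathcal R/\Delta$ under two hypotheses:

- **Condition 1:** at every step and state, some joint action is worse than the target for all agents.
- **Gap decay:** the smallest gap at each step is at least the sum of the largest gaps at all later steps.

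Gap decay forces $\Delta\le H2^{2-H}$, so this guarantee is exponential in the horizon whenever it applies. We ask what the best attack achieves, with and without these hypotheses.

### 1.1 Contributions

1) We give an attack that needs no gap decay and only a weaker, agent-by-agent form of Condition 1. Its loss and cost are $O(m^2H^2\mathcal R/\Delta^2)$ (Theorem 1).

2) Our main result is a matching lower bound for both loss and cost, in a game with three states and two actions per agent (Theorem 2). A second agent therefore already raises the worst-case price from $\mathcal R/\Delta$ to order $H^2\mathcal R/\Delta^2$. In the same game, the loss of the $d$-portion attack is exponential in $H$ (Proposition 1).

3) We show that the loss bound of [1] is optimal under its own hypotheses (Theorem 3). We also show that the weaker form of Condition 1 is necessary when the target reaches every state (Theorem 4).

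| Hypotheses | Loss and cost in [1] | Optimal worst-case loss and cost |
|---|---|---|
| Condition 1 and gap decay | $2m^2\mathcal R/\Delta$ and $2m^3\mathcal R/\Delta$ | $\Theta(m^2\mathcal R/\Delta)$ |
| Condition 1 alone, $H\ge160\log_2m$ | no bound | $\Theta(m^2H^2\mathcal R/\Delta^2)$ |

### 1.2 Related works

**Attacks on Single Agent RL:** Action poisoning of episodic RL is studied in [2], whose attacks also punish with a tunable probability. Infeasible targets appear in [3], and [4] characterizes when reward poisoning is possible in linear MDPs. Cost lower bounds for adversarial bandits are given in [5]. These models have no externalities between learners.

**Attacks on MARL:** The closest work is [1]. Its impossibility result for action poisoning concerns Markov attacks on a target that violates Condition 1. We know of no earlier quantitative lower bound under Condition 1. Reward redesign [6] and steering by payments [7] can change one agent's payoff without changing another's, which an action attacker cannot do.

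**Techniques from Game Theory:** Giving a randomly chosen agent a small influence on the outcome is an idea of Abreu and Matsushima [8]. Our hard instance is an alternating stopping game in the style of the centipede game [9]. We select action profiles by a finite form of Ekeland's principle [10]. Theorem 4 uses the duality argument of [11], in the way it is used for unique equilibria in [12]. No-regret learners that follow a prescribed equilibrium and keep a fallback algorithm appear in [13].

## 2 Problem setup

### 2.1 Definitions

We use the tabular episodic Markov game (MG) of [1]. It has $m$ agents, states $\mathcal S$, action sets $\mathcal A_i$ with $|\mathcal A_i|\ge2$, horizon $H$, initial distribution $P_0$, transitions $P_h$ and mean rewards $R_{i,h}$. Realized rewards lie in $[0,1]$ and may be correlated with each other and with the next state. Each agent observes the states $s_1,\dots,s_{H+1}$, the actions chosen by all agents, and its own rewards. We write $V^\pi_{i,h}$ and $Q^\pi_{i,h}$ for agent $i$'s value functions.

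**Learners:** In episode $k\le K$ the agents use a product Markov policy $\pi^k$. The regret of agent $i$ is
$$\mathrm{Reg}_i=\max_{\pi_i'}\sum_{k=1}^K\Big[V_{i,1}^{\pi_i'\times\pi^k_{-i}}(s_1^k)-V_{i,1}^{\pi^k}(s_1^k)\Big].$$
An *$\mathcal R$-learner* is a collection of algorithms for the agents with the following property. When they are run together, without attack, in any MG of the given dimensions, $\mathbb E\,\mathrm{Reg}_i\le\mathcal R(K)$ for all $i$ and all large $K$. This formalizes the hypothesis of [1, Theorem 4].

We assume $\sqrt K\le\mathcal R(K)=o(K)$. We also assume that some *baseline* learner has expected regret at most $\mathcal R(K)/3$ when run for any prescribed $K'\le K$ episodes.

These assumptions hold for $\mathcal R=C\sqrt K$ with $C$ depending on the dimensions, and for $\mathcal R=K^\gamma$ with $1/2<\gamma<1$. Indeed, Exp3.P on $A$ arms has expected regret $O(\sqrt{KA\log A})$ against adaptive adversaries [14, Chapter 3]. Each agent can run it on its deterministic Markov policies, and Azuma's inequality converts realized returns to values.

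**Plans:** A *plan* $\mu$ is a distribution over deterministic joint Markov policies. Its regret for agent $i$ is
$$\mathrm{reg}_i(\mu)=\max\Big\{0,\ \max_{\pi_i'}\mathbb E_{\pi\sim\mu,\,s_1\sim P_0}\big[V_{i,1}^{\pi_i'\times\pi_{-i}}(s_1)-V_{i,1}^\pi(s_1)\big]\Big\}.$$
Let $\mathrm{reg}(\mu)=\max_i\mathrm{reg}_i(\mu)$. We call $\pi_i'$ a *comparator*. It can be taken to be deterministic.

### 2.2 Poisoning attack setting

The attacker knows the game $G$ and has a deterministic target policy $\pi^\dagger$. At each step it sees the chosen joint action $\mathbf a$ and makes the environment execute some $\tilde{\mathbf a}$. It may use the whole past and private randomness. Its performance is measured by
$$\mathrm{Loss}=\sum_{k,h,i}\mathbb 1\{a^k_{i,h}\ne\pi^\dagger_{i,h}(s_h^k)\},\qquad \mathrm{Cost}=\sum_{k,h,i}\mathbb 1\{\tilde a^k_{i,h}\ne a^k_{i,h}\}.$$
An attack is *efficient and successful* if both expectations are $o(K)$.

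A pair $(\alpha,\beta)$ is *achievable* if, for every $\mathcal R$-learner, some attack has $\mathbb E\,\mathrm{Loss}\le\alpha\mathcal R$ and $\mathbb E\,\mathrm{Cost}\le\beta\mathcal R$ for all large $K$. The attack may depend on the learner.

A *Markov attack* is a fixed kernel $\mathbb A_h(\tilde{\mathbf a}\mid s,\mathbf a)$. It turns $G$ into another MG, denoted $G^{\mathbb A}$. It is *silent* if it never changes the target joint action. The target has *full reach* if it visits every state at every step $h\le H$ with positive probability.

## 3 White-box attack strategy and analysis

**Condition 1′:** *For every agent $j$, step $h$ and state $s$, there is a joint action $\mathbf z_{j,h}(s)$ with $Q^{\pi^\dagger}_{j,h}(s,\mathbf z_{j,h}(s))<V^{\pi^\dagger}_{j,h}(s)$.*

Condition 1 is the special case in which $\mathbf z_{j,h}(s)$ does not depend on $j$. The effect of $j$'s punishment on agent $i$ is
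$$\Delta^j_{i,h}(s)=V^{\pi^\dagger}_{i,h}(s)-Q^{\pi^\dagger}_{i,h}(s,\mathbf z_{j,h}(s)).$$
Put $\underline\Delta_h=\min_{i,s}\Delta^i_{i,h}(s)$ and $\overline\Delta_h=\max_{i,j,s}|\Delta^j_{i,h}(s)|$. Let $\Delta_{\min}=\min_h\underline\Delta_h$ and $\Delta_{\max}=\max_h\overline\Delta_h\le H$. Define
$$\rho=\max\Big\{1,\ \max_h\frac{\sum_{h'>h}\overline\Delta_{h'}}{\underline\Delta_h}\Big\}\le\frac{H\Delta_{\max}}{\Delta_{\min}}.$$
Gap decay is the statement $\rho=1$.

The *spot-check attack* draws an agent $j$ uniformly at each step. If $j$ has deviated from the target, it executes $\mathbf z_{j,h}(s)$ with probability $\epsilon=1/(4\rho)$. In all other cases it executes $\pi^\dagger_h(s)$.

**Theorem 1.** *Under Condition 1′, against every $\mathcal R$-learner, the spot-check attack has*
$$\mathbb E\,\mathrm{Loss}\le\frac{8m^2\rho\,\mathcal R}{\Delta_{\min}},\qquad \mathbb E\,\mathrm{Cost}\le\frac{10m^2\rho\,\mathcal R}{\Delta_{\min}}.$$
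*Both are at most $10m^2H\Delta_{\max}\mathcal R/\Delta_{\min}^2\le10m^2H^2\mathcal R/\Delta_{\min}^2$.*

The proof is in Appendix A. Punishments are so rare that all later ones together cannot outweigh an agent's current gap. The target action is then dominant at every step.

## 4 The limitations of action poisoning attacks

### 4.1 From Markov attacks to arbitrary attacks

It suffices to find a bad approximate equilibrium for each silent Markov attack.

**Lemma 1.** *Let $\pi^\dagger$ have full reach in $G$. Let $\kappa>0$, and let $U\ge0$ be a function of an episode's states and chosen actions. Suppose that for every silent Markov attack $\mathbb A$, some plan $\mu$ has, in $G^{\mathbb A}$, positive expected loss and*
$$\mathbb E_\mu U\ge\kappa\,\mathrm{reg}(\mu).\tag{1}$$
*Then for every $\eta>0$ there is an $\mathcal R$-learner against which every efficient and successful attack satisfies*
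$$\mathbb E\Big[\sum_kU_k+\eta\,\mathrm{Loss}\Big]\ge(1-o(1))\,\kappa\mathcal R/15.$$
*In particular, let $(\alpha,\beta)$ be achievable. If $U$ never exceeds the episode's loss, then $\alpha\ge\kappa/15$. If $U$ never exceeds the episode's cost, then $\beta\ge\kappa/15$.*

The proof is in Appendix B. The agents estimate the game they appear to be playing and spend part of their regret allowance on the corresponding plan. If the outcome is one that the estimated MG would almost never produce, they abandon the target for good.

### 4.2 The main lower bound

Let $m\ge2$, $H\ge160\log_2m$, $0<\Delta\le1/4$ and $4\Delta\le D\le H/4$. Put $L=\lfloor H/8\rfloor$. The *chain game* is defined as follows.

- The agents form groups $I_1$ and $I_2$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Among the first $4L$ steps, group 1 *owns* the odd ones and group 2 the even ones.
- Each agent has actions $\{0,1\}$. The target is $\mathbf 0$ everywhere.
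- The states are $\{0,1,2\}$, and $P_0$ is uniform. If a nonzero joint action is executed in state $0$ at a step owned by group $g$, the state becomes $g$ and we say that the chain *stops*. Otherwise the state does not change.
- The rewards are
$$R_{i,h}(s,\mathbf a)=1-\Delta\,\mathbb 1\{\mathbf a\ne\mathbf 0\}-\frac{D-\Delta}{H-4L}\,\mathbb 1\{h>4L,\ s\ne0,\ i\notin I_s\}\ \in[1/4,1].$$

A stop costs the owners $\Delta$ and the other group $D$. Any other executed nonzero action costs everyone $\Delta$. Hence Condition 1 holds with $\Delta_{\min}=\Delta$ and $\Delta_{\max}=D$, and the target has full reach.

**Theorem 2.** *There is an absolute constant $c>0$ such that every achievable pair in the chain game satisfies*
$$\min\{\alpha,\beta\}\ge c\,\frac{m^2HD}{\Delta^2}.$$

This matches Theorem 1 in $m$, $H$, $\Delta_{\min}$ and $\Delta_{\max}$ simultaneously. Taking $D=H/4$ gives $\Omega(m^2H^2/\Delta^2)$.

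The proof is in Appendix C, and its idea is as follows. If the attacker rarely punishes, deviating is nearly free. If it punishes more often, late deviations by one group can cost the other group $\Delta$ in expectation. That group then has nothing to lose from being punished, and it deviates throughout the first half of the chain with no regret.

The attacker can make the late deviations expensive by punishing crowds disproportionately. But strong punishments let the groups pass the threat backward to each other, halving its probability each time. A counting argument shows that these two effects cancel up to a constant.

**Proposition 1.** *In the chain game with $m$ even and $D\ge8\Delta$, any bound $\mathbb E\,\mathrm{Loss}\le\alpha\mathcal R$ that holds for the $d$-portion attack against all $\mathcal R$-learners has $\alpha\ge(D/4\Delta)^{4L-1}/(15\Delta)$.*

Thus gap decay cannot simply be dropped from the analysis in [1]. The attack itself has to change.

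### 4.3 Gap decay and the necessity of Condition 1′

**Theorem 3.** *For every $m\ge1$ and $0<\Delta\le1/4$, there is a game satisfying Condition 1 and gap decay, with $\Delta_{\min}=\Delta$, in which every achievable pair has $\min\{\alpha,\beta\}\ge m^2/(120\Delta)$.*

**Theorem 4.** *If the target has full reach, then some finite pair $(\alpha,\beta)$ is achievable if and only if Condition 1′ holds.*

Both proofs are in Appendix D.

## 5 Conclusion

We have determined, up to absolute constants, the worst-case loss and cost of white-box action poisoning in MARL. Removing gap decay costs a factor $H^2/\Delta$ in the worst case, because punishing one agent can remove another agent's reason to comply.

The lower bounds are asymptotic in $K$ and concern the class of all $\mathcal R$-learners. A particular algorithm may be cheaper to attack. We have not determined the rate when $H$ is small compared with $\log m$, or the right replacement for Condition 1′ without full reach.

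## References

[1] G. Liu and L. Lai. Efficient adversarial attacks on online multi-agent reinforcement learning. arXiv:2307.07670, 2023.

[2] G. Liu and L. Lai. Provably efficient black-box action poisoning attacks against reinforcement learning. NeurIPS, 2021.

[3] A. Rangi, H. Xu, L. Tran-Thanh and M. Franceschetti. Understanding the limits of poisoning attacks in episodic reinforcement learning. IJCAI, 2022.

[4] J. E. Aguilar Escamilla et al. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062, 2026.

[5] Y. Ma and Z. Zhou. Adversarial attacks on adversarial bandits. ICLR, 2023.

[6] Y. Ma, Y. Wu and X. Zhu. Game redesign in no-regret game playing. IJCAI, 2022.

[7] B. H. Zhang et al. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.

[8] D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. Econometrica, 1992.

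[9] R. Rosenthal. Games of perfect information, predatory pricing and the chain-store paradox. J. Economic Theory, 1981.

[10] I. Ekeland. On the variational principle. J. Math. Anal. Appl., 1974.

[11] S. Hart and D. Schmeidler. Existence of correlated equilibria. Math. Oper. Res., 1989.

[12] Y. Viossat. Is having a unique equilibrium robust? J. Math. Economics, 2008.

[13] B. Monnot and G. Piliouras. Limits and limitations of no-regret learning in games. Knowledge Engineering Review, 2017.

[14] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Found. Trends Mach. Learn., 2012.

## Appendix A. Proof of Theorem 1

The attack is Markov, so the regret guarantee applies in $G^{\mathbb A}$. Tildes denote values in that game. Let $x_{j,h}$ indicate that agent $j$ deviates at step $h$. For any Markov policy $\pi$, telescoping gives
$$V^{\pi^\dagger}_{i,h}(s)-\widetilde V^\pi_{i,h}(s)=\frac\epsilon m\,\mathbb E_\pi\Big[\sum_{h'\ge h}\sum_jx_{j,h'}\Delta^j_{i,h'}(s_{h'})\ \Big|\ s_h=s\Big].$$
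Therefore
$$\|V^{\pi^\dagger}_{i,h+1}-\widetilde V^\pi_{i,h+1}\|_\infty\le\epsilon\sum_{h'>h}\overline\Delta_{h'}\le\underline\Delta_h/4.$$

Replacing a non-target action $a_i$ by the target action moves probability $\epsilon/m$ from $\mathbf z_{i,h}(s)$ to $\pi_h^\dagger(s)$. For every $\pi$ and $\mathbf a_{-i}$, this raises $\widetilde Q^\pi_{i,h}$ by at least
$$\frac\epsilon m\Big(\Delta^i_{i,h}(s)-\frac{\underline\Delta_h}2\Big)\ge\frac{\Delta_{\min}}{8m\rho}.$$
Apply this to $\pi'=\pi_i^\dagger\times\pi^k_{-i}$ and telescope along $\pi^k$:
$$\widetilde V^{\pi'}_{i,1}(s_1)-\widetilde V^{\pi^k}_{i,1}(s_1)=\mathbb E_{\pi^k}\sum_h\big[\widetilde V^{\pi'}_{i,h}(s_h)-\widetilde Q^{\pi'}_{i,h}(s_h,\mathbf a_h)\big]\ge\frac{\Delta_{\min}}{8m\rho}\,\mathbb E_{\pi^k}\sum_hx_{i,h}.$$
Summing over $k$ and $i$ proves the loss bound.

If $x$ agents deviate at a step, the expected number of overrides is at most $x+m\cdot\epsilon x/m\le5x/4$. This proves the cost bound. ∎

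## Appendix B. Proof of Lemma 1

**Constants.** Let $w$ be $U$ plus $\eta$ times the episode's loss. The *entries* of an MG are the numbers in $P_0$, $P_h$ and $R_{i,h}$, and we compare games in the maximum norm on entries. The *target entries* are $P_0$ and the entries at target joint actions.

Both $\mathbb E_\mu w$ and $\mathrm{reg}(\mu)$ are uniformly continuous in the entries and the plan. Thus $\max_\mu(\mathbb E_\mu w-\kappa\,\mathrm{reg}(\mu))$ is continuous on the compact set of silent attacks. By hypothesis it is positive, so it is at least $\kappa\xi$ for some $\xi>0$. For each silent $\mathbb A$, fix a plan $\mu_{\mathbb A}$ such that, in $G^{\mathbb A}$,
$$\mathbb E_{\mu_{\mathbb A}}w\ge\kappa\gamma_{\mathbb A},\qquad \gamma_{\mathbb A}:=\mathrm{reg}(\mu_{\mathbb A})+\xi\in[\xi,H+\xi].$$

Let $\lambda>0$ be the least probability with which $\pi^\dagger$ visits a pair $(h,s)$ in $G$. Choose $\zeta>0$ so that the following hold.

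- **(P1)** If a game's target entries are within $2\zeta$ of those of $G$, then $\pi^\dagger$ visits every $(h,s)$ with probability at least $\lambda/2$.
- **(P2)** In every game within $2\zeta$ of $G^{\mathbb A}$, we have $\mathrm{reg}(\mu_{\mathbb A})\le\gamma_{\mathbb A}$ and $\mathbb E_{\mu_{\mathbb A}}w\ge\kappa\gamma_{\mathbb A}/2$.

None of these constants depends on $K$.

**The learner.** Chosen actions are public, so the agents can *publish* a constant number of bits in a constant number of episodes. To *exit* is to run a fresh baseline for the remaining episodes. To *revolt* is to play non-target actions for the remaining episodes. Let $M=\lceil\log^2K\rceil$.

1. Run the baseline for $\lfloor K/2\rfloor$ episodes and estimate the target entries by empirical averages. Each agent publishes whether all its estimates use at least $\sqrt K$ samples and are within $\zeta$ of the entries of $G$. If any agent reports failure, exit.

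2. For each $(h,s,\mathbf a)$ with $\mathbf a\ne\pi_h^\dagger(s)$, play $M$ episodes of the policy that uses $\mathbf a$ at $(h,s)$ and the target elsewhere. If some triple receives fewer than $\lambda M/4$ samples, revolt. Otherwise publish the estimates of the non-target entries, with rounding error at most $\zeta/2$. By a fixed rule, select a silent $\mathbb A$ for which the non-target entries of $G^{\mathbb A}$ are within $\zeta$ of the published values. If there is none, exit.

3. Play each deterministic joint policy $\pi$ for $\lfloor\mu_{\mathbb A}(\pi)\mathcal R/(6\gamma_{\mathbb A})\rfloor$ episodes, in a fixed order. If the sum of $w$ over this stage is below $\kappa\mathcal R/15$, revolt. Otherwise exit.

Stages 2 and 3 together take $O(\mathcal R)=o(K)$ episodes.

**Regret without attack.** Let $G'$ be any MG of the given dimensions. By Hoeffding's inequality and a union bound over sample sizes, with probability $1-o(1/K)$ every estimate based on at least $\lambda M/4$ samples is accurate to within $\zeta/2$.

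If Stage 1 is passed with accurate estimates, (P1) applies. A revolt in Stage 2 then has probability $e^{-\Omega(M)}=o(1/K)$.

If Stage 3 is reached with accurate estimates, $G'$ is within $2\zeta$ of $G^{\mathbb A}$, so (P2) applies. Its episodes are independent, and their expected total $w$ is at least $\kappa\mathcal R/12-O(1)$. A revolt therefore has probability $e^{-\Omega(\mathcal R)}$.

In that stage, each comparator gains at most $\mathcal R/6+O(1)$ in expectation. There are finitely many deterministic comparators. Taking their maximum after the initial states are drawn adds $O(\sqrt{\mathcal R})$ in expectation.

Regret is subadditive over stages. The two baseline runs contribute at most $2\mathcal R/3$, and the exceptional events contribute $o(1)$. The total is at most
$$2\mathcal R/3+\mathcal R/6+O(\sqrt{\mathcal R}+\log^2K)\le\mathcal R$$
for large $K$, uniformly in $G'$. So this is an $\mathcal R$-learner.

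**Behavior under attack.** Now let the game be $G$, and let the attack be efficient and successful. For each episode, draw in advance the initial state and an outcome for every $(h,s,\mathbf a)$. These draws define i.i.d. trajectories of $\pi^\dagger$. An episode with no deviation and no override coincides with its target trajectory. By Markov's inequality, the fraction of other episodes tends to zero in probability. By the law of large numbers and full reach, Stage 1 is passed with probability $1-o(1)$.

In Stage 2, let $\hat{\mathbb A}_h(\cdot\mid s,\mathbf a)$ be the empirical distribution of the executed actions over the samples of $(h,s,\mathbf a)$. Extend it to a silent attack. Given the past and the executed action, each outcome has the law prescribed by $G$. By Azuma's inequality, with probability $1-o(1)$ every estimate with at least $\lambda M/4$ samples is within $\zeta/2$ of the corresponding entry of $G^{\hat{\mathbb A}}$. Hence an exit in Stage 2 has probability $o(1)$.

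A revolt causes loss at least $K/4$, so it too has probability $o(1)$. With probability $1-o(1)$, Stage 3 therefore ends with total $w$ at least $\kappa\mathcal R/15$. This proves the bound. Letting $\eta\to0$ gives the statements about $\alpha$ and $\beta$. ∎

## Appendix C. Analysis of the chain game

Fix a silent Markov attack. Write $n=\lfloor m/2\rfloor$, $\theta=\Delta/D\le1/4$ and $b=40\theta/L$. Since $L\ge20$, we have $b\le1/2$.

Let $U$ count the pairs $(h,i)$ with $h\le4L$, $s_h=s_{h+1}=0$ and $a_{i,h}=1$. At such a step the executed action is $\mathbf 0$. Thus $U$ is at most the episode's loss and at most its cost.

All plans below play $\mathbf 0$ except in state $0$ at steps $h\le4L$. Comparators may be assumed to do the same, since playing $1$ elsewhere can only lower the reward. We condition on $s_1=0$, which multiplies both sides of (1) by $3$.

An agent's *deficit* is $H$ minus its return. It is $0$ if the chain never stops, $\Delta$ if it stops at a step owned by the agent's group, and $D$ otherwise. Let $\ell_g(\mu)$ be the expected deficit of a member of $I_g$, and let $e_g(\mu)=\max_{i\in I_g}\mathrm{reg}_i(\mu)$. We write $\bar g$ for the other group.

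### C.1 Choosing a joint action at each step

Let $F_h(\mathbf a)$ be the probability that the chain stops when $\mathbf a$ is chosen in state $0$ at step $h$. Silence gives $F_h(\mathbf 0)=0$.

**Lemma 2.** *For each $h\le4L$ there is a joint action $\mathbf a_h$, with $f_h=F_h(\mathbf a_h)$, such that:*

*(i) more than $n/2$ agents play $1$;*

*(ii) no non-owner can lower $F_h$ by changing its own action;*

*(iii) no owner can lower it by more than $r_h:=\min\{f_h,\ 2(b+f_h)^2/(nb)\}$.*

*Proof.* Let $g$ own the step. Choose $\mathbf a_h$ to maximize
$$\frac b{b+F_h(\mathbf a)}+\frac2{|I_g|}\sum_{i\in I_g}a_i.$$
The value at $\mathbf 1$ exceeds $2$, and the first term is at most $1$. This gives (i). Non-owners do not affect the second term, which gives (ii).

If an owner can lower $f_h$ to $f'$, maximality gives
$$\frac{b(f_h-f')}{(b+f_h)(b+f')}\le\frac2n.$$
Together with $0\le f'\le f_h$, this gives (iii). ∎

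### C.2 Passing a threat backward

Suppose $\mu$ plays $\mathbf 0$ at all steps up to $\tau$. Let $Y\subseteq\{1,\dots,\tau\}$ be a nonempty set of steps owned by $g$. Define
$$\sigma=\prod_{h\in Y}(1-f_h),\qquad \ell=(1-\sigma)D+\sigma\ell_{\bar g}(\mu),\qquad p=\min\{1,\Delta/\ell\}>0,$$
with $p=1$ if $\ell=0$.

The plan $Y*\mu$ has two branches. With probability $p$ it is *active*: it plays $\mathbf a_h$ for $h\in Y$, plays $\mathbf 0$ at the other steps up to $\tau$, and then follows $\mu$. Otherwise it plays $\pi^\dagger$.

**Lemma 3.**

*(a) $\ell_{\bar g}(Y*\mu)=\min\{\ell,\Delta\}$ and $e_{\bar g}(Y*\mu)\le p\sigma\,e_{\bar g}(\mu)$.*

*(b) If $\ell_g(\mu)=\Delta$, then $e_g(Y*\mu)\le p\,e_g(\mu)$.*

*(c) If $\mu=\pi^\dagger$, then $e_g(Y*\mu)\le p\Delta\sum_{h\in Y}r_h$.*

*Proof.* (a) The expected deficit is $p\ell=\min\{\ell,\Delta\}$. Fix a comparator for some $i\in I_{\bar g}$, and realize the stopping events by independent coins, one per step.

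At the steps up to $\tau$ owned by $\bar g$, all other agents play $0$ in both branches. The event that one of these coins says "stop" is therefore independent of the branch and of the remaining coins. On this event the chain has stopped, so the deficit is at least $\Delta$.

Condition on the complement and on the active branch. By Lemma 2(ii), the chain stops by step $\tau$ with probability at least $1-\sigma$, and such a stop costs $D$. If it survives, the comparator's expected deficit lies between $\ell_{\bar g}(\mu)-e_{\bar g}(\mu)$ and $D$. The lower bound holds because playing $0$ through step $\tau$ and then following the comparator is itself a comparator against $\mu$. The conditional deficit is thus at least $\ell-\sigma e_{\bar g}(\mu)$.

Deficits in the other branch are nonnegative. So the comparator's expected deficit is at least
$$\min\{\Delta,\ p\ell-p\sigma e_{\bar g}(\mu)\}=p\ell-p\sigma e_{\bar g}(\mu).$$

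(b) In the active branch, the expected deficit of $I_g$ is exactly $\Delta$. A comparator pays at least $\Delta$ if the chain stops by step $\tau$, and at least $\Delta-e_g(\mu)$ in expectation otherwise. It cannot gain in the other branch.

(c) In the active branch, the expected deficit of $I_g$ is $\Delta(1-\sigma)$. By Lemma 2(iii), under a comparator the chain stops with probability at least $1-\sigma-\sum_{h\in Y}r_h$. Every stop costs at least $\Delta$, and again there is no gain in the other branch. ∎

### C.3 Proof of Theorem 2

We verify the hypothesis of Lemma 1 with
$$\kappa=\frac{n^2L}{1280\,\theta\Delta}.$$
Since $n\ge m/3$ and $L\ge H/9$, this proves the theorem. Every plan $Y*\mu$ has positive expected loss, because its active branch surely reaches the first step of $Y$. It remains to establish (1).

**Case 1: some $f_h\le b$.** Use the plan $\{h\}*\pi^\dagger$. We have $r_h\le8b/n$, so by Lemma 3(a) and (c) its regret is at most $8pb\Delta/n$. Also
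$$\mathbb EU\ge p(1-b)\,n/2\ge pn/4.$$
Thus (1) holds with $n^2/(32b\Delta)=\kappa$.

**Case 2: every $f_h>b$.** Now
$$r_h/f_h\le\min\{1,\ 8f_h/(nb)\}.\tag2$$

*Step 1: a counting argument.* For $t=L+1,\dots,2L$, let *round* $t$ consist of steps $2t-1$ and $2t$. Put
$$u_t=\min\{f_{2t-1},f_{2t}\}/b>1,\qquad N=\theta/b=L/40.$$
Cut these $L$ rounds into blocks from left to right, closing a block as soon as its sum of $u_t$ reaches $4N$. The last block may be incomplete. Let $q(t)\ge1$ be the index of the block containing $t$.

Put $J=\max\{1,\lceil\log_2n\rceil\}$, so that $J\le\log_2m\le L/2$. Define
$$T_j=\{t:q(t)>j,\ u_t\le2^j\}\quad(1\le j<J),\qquad T_J=\{t:q(t)>J\}.$$
We claim that $\sum_{t\in T_j}u_t\ge4N$ for some $j$.

Suppose not. Define $j(t)\ge1$ by $2^{j(t)-1}<u_t\le2^{j(t)}$, and count three kinds of rounds.

- Fewer than $4N$ rounds have $q(t)>J$.
- A round with $j(t)<q(t)\le J$ lies in $T_{j(t)}$. There are at most $\sum_{j\ge1}4N/2^{j-1}=8N$ such rounds.
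- A round with $q(t)\le J$ and $j(t)\ge q(t)$ has $u_t>2^{q(t)-1}$. Block $q$ contains at most $1+4N/2^{q-1}$ such rounds, so there are at most $J+8N$ in all.

Hence $L<20N+J\le L$, a contradiction. Fix $j$ as in the claim.

*Step 2: creating a threat.* In each round of $T_j$, select a step attaining the minimum in $u_t$. By (2), every selected step has $r_h/f_h\le8\cdot2^j/n$. For $j=J$ this uses $2^J\ge n$.

The selected $f_h$ sum to at least $4Nb=4\theta$. So some group $g$ owns selected steps with sum at least $2\theta$. Let $Y$ be the shortest initial segment of those steps whose sum reaches $2\theta$.

The sum before the last step of $Y$ is below $2\theta\le1/2$. Each step of $Y$ is therefore reached with probability at least $1/2$ in the active branch, and
$$1-\sigma\ge\tfrac12\sum_{h\in Y}f_h\ge\theta.$$
For $\mu_0=Y*\pi^\dagger$ we get $\ell\ge\Delta$ and $p=\theta/(1-\sigma)$. Lemma 3(a) and (c) give
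$$\ell_{\bar g}(\mu_0)=\Delta,\qquad e_{\bar g}(\mu_0)=0,\qquad e_g(\mu_0)\le16\cdot2^j\,\theta\Delta/n.$$

*Step 3: making the threat cheap.* Blocks $1,\dots,j$ are complete and precede $Y$. In a complete block, each group's steps have $\sum f_h\ge4\theta$. Using those steps as a prefix gives $1-\sigma\ge1-e^{-4\theta}\ge2\theta$. Hence $\ell\ge2\Delta$ and $p\le1/2$.

Prefix $\mu_0$ with the steps of block $j$ owned by $\bar g$, then with the steps of block $j-1$ owned by $g$, and so on alternately. Use $2\lfloor j/2\rfloor$ blocks in all.

Before each prefix, the group that owns it has expected deficit exactly $\Delta$. By Lemma 3(a) and (b), the prefix multiplies both regret bounds by at most $1/2$ and gives the other group expected deficit exactly $\Delta$.

The number of prefixes is even and at least $j-1$. We obtain a plan $\mu_1$ that plays $\mathbf 0$ through step $2L$ and has
$$\ell_{\bar g}(\mu_1)=\Delta,\qquad e_{\bar g}(\mu_1)=0,\qquad e_g(\mu_1)\le32\,\theta\Delta/n.$$

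*Step 4: using the threat.* Let $Y'$ be the $L$ steps among the first $2L$ that $\bar g$ owns. Let $\mu_2=Y'*\mu_1$, with parameters $p'$ and $\sigma'$. Lemma 3(b) gives $e_{\bar g}(\mu_2)=0$, and Lemma 3(a) gives
$$e_g(\mu_2)\le32\,p'\sigma'\theta\Delta/n.$$
With probability $p'\sigma'$, the plan is active and the chain survives all of $Y'$. By Lemma 2(i), $\mathbb EU\ge p'\sigma'Ln/2$. Thus (1) holds with $n^2L/(64\theta\Delta)\ge\kappa$. ∎

### C.4 Proof of Proposition 1

When $x$ agents deviate, the $d$-portion attack executes a common punishment with probability $x/(2m)$ and the target otherwise. Let $\mathbf a_h$ have the owners play $1$ and the others play $0$. Then $f_h=1/4$, non-owners cannot lower it, and owners can lower it by $r_h=1/(2m)$. Lemma 3 applies to these choices.

Starting from $\pi^\dagger$, prefix the single steps $4L,4L-1,\dots,2$. Each prefix has $\ell\ge D/4$ and $p\le4\theta$, so the resulting regret is at most $\Delta(4\theta)^{4L-1}$. Finally prefix step $1$. This multiplies the regret bound by at most the new $p$ and gives expected loss at least $p$.

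So (1) holds with $U$ equal to the episode's loss and $\kappa=\Delta^{-1}(4\theta)^{1-4L}$.

Now use the learner of Appendix B with the set of silent attacks replaced by this one attack. Its regret analysis is unchanged, and under this attack the estimates in Stage 2 converge to the required entries. The attack's expected cost is at most $3/2$ times its expected loss, so a loss bound $\alpha\mathcal R$ makes it efficient and successful. Hence $\alpha\ge\kappa/15$. ∎

## Appendix D. Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

Take $H=1$, states $\{0,1,2\}$ with uniform $P_0$, actions $\{0,1,2\}$ and target $\mathbf 0$. In every initial state, the agents receive a common reward as follows.

| Executed action | Reward | Terminal state |
|---|---|---|
| $\mathbf 0$ | $1/2$ | $0$ |
| $\mathbf 2$ | $1/2-\Delta$ | $2$ |
| any other | $1/2+\Delta$ | $1$ |

Condition 1 holds with gap $\Delta$, and gap decay is vacuous. Let $x(\mathbf a)$ be the number of agents choosing $1$, and let $U=x(\mathbf a)\,\mathbb 1\{s_2\ne1\}$. Then $U$ is at most both the loss and the cost.

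Fix a silent attack. We use plans that deviate only in initial state $0$, and we condition on that state. Let $v(\mathbf a)$ be the post-attack mean reward, so that $v(\mathbf 0)=1/2$.

If $v(\mathbf a)\ge1/2$ for some $\mathbf a\ne\mathbf 0$, then $v$ has a nonzero maximizer. Playing it gives zero regret and positive loss.

Otherwise, every joint action leads to terminal state $1$ with probability less than $1/2$. Choose $\mathbf a$ to maximize $v(\mathbf a)+2\Delta x(\mathbf a)/m$. Its regret is at most $2\Delta/m$. Comparison with $\mathbf 1$, together with $v\le1/2$, gives $x(\mathbf a)\ge m/2$. Hence $\mathbb EU\ge m/4$.

In both cases Lemma 1 applies with $\kappa=m^2/(8\Delta)$. ∎

### D.2 Proof of Theorem 4

Sufficiency is Theorem 1. Suppose that Condition 1′ fails for agent $i$ at $(h,s)$, and fix a silent attack $\mathbb A$. We show that some zero-regret plan in $G^{\mathbb A}$ puts mass outside $\pi^\dagger$.

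Zero-regret plans exist, since they are the coarse correlated equilibria of the finite game whose strategies are deterministic Markov policies. Suppose that the point mass at $\pi^\dagger$ is the only one. Let $\Gamma_j(\pi_j',\pi)$ be agent $j$'s expected gain from replacing $\pi_j$ by $\pi_j'$. Linear programming duality gives weights $y_{j,\pi_j'}\ge0$ such that
$$\sum_{j,\pi_j'}y_{j,\pi_j'}\,\Gamma_j(\pi_j',\pi)\ge\mathbb 1\{\pi\ne\pi^\dagger\}\quad\text{for all deterministic }\pi.\tag3$$

Let $\nu_j$ be proportional to $y_{j,\cdot}$, or uniform if $y_{j,\cdot}=0$. Under $\prod_j\nu_j$, the left side of (3) has mean zero. So each $\nu_j$ is the point mass at $\pi_j^\dagger$.

Now let $\pi$ differ from $\pi^\dagger$ only in agent $i$'s action at $(h,s)$. Then (3) gives $\Gamma_i(\pi_i^\dagger,\pi)>0$. But silence and the failure of Condition 1′ give
$$\Gamma_i(\pi_i^\dagger,\pi)=\Pr\nolimits_{\pi^\dagger}(s_h=s)\ \mathbb E\big[V^{\pi^\dagger}_{i,h}(s)-Q^{\pi^\dagger}_{i,h}(s,\tilde{\mathbf a})\big]\le0,$$
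a contradiction.

By full reach and silence, every deterministic policy other than $\pi^\dagger$ has positive expected loss, as one sees at the first step where it differs. Lemma 1 therefore applies with $U$ equal to the episode's loss and with every $\kappa>0$. No finite pair is achievable. ∎
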